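# The price of independent branches in tableaux for LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branches of Reynolds' tableau for LTL never exchange information, unlike those of Schwendimann's, and it has therefore been recommended for parallel use. We determine what this independence costs in the worst case. Let a formula have $k\ge2$ eventualities and a Schwendimann tableau with $S$ states and depth $d$. Reynolds' tableau can have $2^{\Omega(kS)}$ states. It can also have a single branch of $S$ states while $d=O(\log S)$.

We then consider all searches whose processes fork but do not communicate, and which treat labels as black boxes. For $d\ge4$ and $P\le S^{kd}$ processes, the best worst-case time lies between $S/P^{1/(k(d-3))}$ and $S/P^{1/(kd)}$, up to factors polynomial in $k$, $d$ and $\log S$. A weaker lower bound survives some rounds of broadcasting. No black-box replacement for the PRUNE rules avoids $2^{\Omega(S)}$ states. One added rule, however, reduces the depth from exponential in $d$ to $k\binom d2+d+1$, which is optimal in this model up to an additive $k+d$.

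## 1 Introduction

Reynolds [Rey16a, Rey16b] gave a tableau for LTL satisfiability in which each branch is ticked or crossed by looking at that branch alone. Several tools are built on it [BGMR16, MR17, GGMV24]. The earlier tree-shaped tableau of Schwendimann [Sch98] stops at the first repeated label, and compensates by passing annotations towards the root and combining them. Reynolds drops the annotations, lets labels repeat, and obtains termination from two PRUNE rules.

He calls the result embarrassingly parallel, and expects that it can be made the faster of the two even on one processor. He also designed formulas to find out how much slower it might be, but they turned out to favour it [Rey16a, Section 9].

This paper shows how much slower it can be, and how much of the loss is forced by the independence of branches. We study *independent searches*. Their processes may fork, backtrack, cache and compute freely, but each must reach its verdict alone. They explore labels as black boxes: they can compare labels and see which eventualities are pending or fulfilled, but cannot analyse the formulas inside.

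Our main result is that $P$ such processes can guarantee a speed-up of only about $P^{1/(kd)}$ over a sequential run of Schwendimann's tableau (Theorems 5 and 9). For example, there is a family of unsatisfiable formulas of length $n^{O(1)}$, with two eventualities, whose Schwendimann tableaux have $O(n2^n)$ states and depth at most $n+3$. Every independent search with $2^{O(n)}$ processes needs parallel time $\Omega(2^n)$ on one of them. A deterministic search doing $2^{O(n)}$ work still needs time $2^{n-o(n)}$ if it is allowed $o(\sqrt n)$ rounds, each ending in a broadcast by one process (Theorem 7).

For tableaux proper, the worst cases for $k\ge2$ are as follows (Theorems 6, 10, 11, 13 and 14).

| | States | Depth |
|---|---|---|
| Schwendimann | $S$ | $d$ |
| Reynolds | $2^{\Theta(kS)}$, for $S\ge7k$ | $2^{\Theta(d)}$, for fixed $k$ |
| Best black-box rules on a single branch | $2^{\Theta(S)}$, for $k\le S/\log S$ | $k\binom d2\pm O(k+d)$ |

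Section 2 gives context and Section 3 recalls the two tableaux. Section 4 defines independent searches and Section 5 builds the formulas. Sections 6 and 7 prove the lower and upper bounds. Section 8 compares the two tableaux, Section 9 presents the added rule, and Section 10 concludes.

## 2 Context and Earlier Work

### 2.1 Tree-shaped tableaux

Both tableaux have doubly exponential upper bounds in the length of the formula, and such bounds do not separate them. The comparisons that we know of are experimental [Rey16a, BGMR16]. McCabe-Dansted and Reynolds [MR17] parallelise Reynolds' tableau, and observe that this helps little when the tree is narrow. Depth also matters for SAT encodings, which unfold the tableau one level at a time [GGMV24].

Bounds on counterexample length in terms of the longest loop-free path are studied in bounded model checking [KOS+11]. Our depth bound is of this kind, with paths measured from the root of the tableau.

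### 2.2 Searching without communication

Swarm verification runs many independent searches of one state space [HJG11]. Laarman and van de Pol note that each worker in a swarm of nested depth-first searches traverses the whole space when there is no accepting cycle [LP11]. For finding a single hidden item, uncoordinated searchers achieve linear speed-up [FKR16].

The closest bounds in spirit are those for one-round evaluation of database joins [BKS17]. There, too, one worker must see every part of an answer, and the gain is a fractional power of the number of workers. Our setting differs in that processes explore and fork adaptively, and the hard inputs have no answer at all.

### 2.3 What is borrowed and what is new

Our starting point is the familiar fact that a conjunction of disjunctions has a large disjunctive normal form. We use affine hashing as in [VV86] and random restrictions in the manner of [FSS84]. Justifying PRUNE by deleting redundant segments is an idea found in [GGMR21]. To our knowledge, the trade-off, the separations between the two tableaux and the rule of Section 9 are new.

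## 3 Syntax, Semantics and State Graphs

We use the syntax, semantics and static rules of [Rey16a]. Our examples need only the following rules. A conjunction is replaced by its conjuncts, and $G\alpha$ by $\alpha,XG\alpha$. A disjunction branches into its disjuncts, and $\alpha U\beta$ into $\beta$ or $\alpha,X(\alpha U\beta)$. A label containing a formula and its negation is crossed.

A *state* is a node with a poised label, that is, a label to which no static rule applies. TRANSITION then moves to the next time point. We assume that the empty label does not arise, which can be arranged by conjoining $G\top$. Atoms have length one, and logarithms are to base two.

The *eventualities* $E_1,\dots,E_k$ of $\phi$ are its positively occurring subformulas $\alpha U\beta$ and $F\beta$, together with $\neg G\gamma$ for each negatively occurring $G\gamma$. Their *goals* are $\beta$, $\beta$ and $\neg\gamma$. We assume $k\ge1$. We say that $E_j$ is *pending* at a state if $XE_j$ is in its label, and *fulfilled* between states $u<v$ if its goal is in the label of some node $x$ with $u<x\le v$.

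Before using TRANSITION, Reynolds' tableau tries the following rules in order. Here $u<v<w$ are states on the branch.

**[LOOP]** Tick $v$ if the label of $u$ contains that of $v$ and everything pending at $u$ is fulfilled between them.

**[PRUNE]** Cross $w$ if $u,v,w$ share a label and each eventuality pending there that is fulfilled between $v$ and $w$ is also fulfilled between $u$ and $v$.

**[PRUNE$_0$]** Cross $v$ if $u,v$ share a label, something is pending there, and nothing pending there is fulfilled between them.

We use Reynolds' soundness theorem: a branch ticked by LOOP yields a model, whether or not the PRUNE rules were obeyed [Rey16a, Section 7; Rey16b].

Fix an order for the static rules that depends only on $\phi$ and the current label. The *state graph* of $\phi$ has a root and one vertex for each reachable poised label. The edges leaving a label $\Gamma$ are the ways of applying TRANSITION to $\Gamma$ and following static rules to a poised label. The edges leaving the root come from expanding $\{\phi\}$, and no edge enters the root. The edges leaving each vertex are numbered from left to right. States of a tableau are thus nonempty walks from the root.

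An edge has *colour* $j$ if it fulfils $E_j$ or if $E_j$ is not pending at its target. A pending eventuality stays pending until it is fulfilled. Hence:

$(*)$ A nonempty closed walk at $\Gamma$ has an edge of colour $j$ if and only if $E_j$ is not pending at $\Gamma$ or is fulfilled on the walk.

A *fair lasso* is a walk from the root, its *stem*, followed by a closed walk carrying every colour, its *cycle*.

**LEMMA 1.** *A formula is satisfiable if and only if its state graph has a fair lasso.*

PROOF: By $(*)$, LOOP applies at the end of a fair lasso, so there is a model.

Conversely, follow a model. At each branching choose a child that is true in the model, taking the goal of an eventuality whenever that goal is true. This gives an infinite walk. If colour $j$ were absent from some point on, then $E_j$ would remain pending, so its goal would eventually be true and be chosen, a contradiction. Thus every colour recurs. Some vertex also recurs, which gives a fair lasso. $\square$

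A walk is *simple* if it repeats no vertex. It is *near-simple* if it repeats no vertex except possibly at its last position. Schwendimann's tableau, taken with the same static rules as in [Rey16a, Section 10], stops at the first repeated poised label. When fully expanded, its states are therefore the nonempty near-simple walks from the root.

Throughout, $S$ is the number of these walks and $d$ is their greatest length. Every edge ends one of them, so the state graph has at most $S$ edges.

## 4 General Idea of an Independent Search

Give the vertices distinct names. A search starts as one process, which knows $k$ and the name and out-degree of the root. To *read* an edge, a process specifies a vertex that it has met and an edge number. It learns:

- the name and out-degree of the target;
- which eventualities are fulfilled on the edge and which are pending at the target;
- all inclusions between the target's label and the labels it met earlier.

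Between reads it may compute without charge, and may fork into finitely many copies that inherit all its knowledge. The resulting tree must be finite, and each leaf is ticked or crossed.

This is an *independent search* if, for every formula, naming and edge numbering, some leaf is ticked exactly when the formula is satisfiable. A *process* is a path from the top of the tree to a leaf. The *time* $T$ is the greatest number of reads in a process. The *work* $W$ is the number of reads in the whole tree. With $P$ processes, $W\le PT$.

A search is *branch-local* if each process just reads the successive edges of one walk from the root. Reynolds' tableau is branch-local. Its work is its number of states and its time is its depth. The same holds if LOOP and the PRUNE rules are replaced by any correct tests on the information listed above.

General independent searches can do much more. For instance, they can split the top of the tableau among workers that each run a graph algorithm with a private cache. A sequential run of Schwendimann's tableau is a search with one process and time at most $S$. That tableau can also be generated in $d$ parallel steps, but evaluating it then requires information from different branches to be combined.

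## 5 The Formulas

### 5.1 From graphs to formulas

Take a finite directed graph without parallel edges, with a start vertex and a subset of the colours $1,\dots,k$ on each vertex. A *coding* identifies its vertices with strings in $\{0,1\}^a$. It also gives each vertex a pattern in $\{0,1,*\}^a$, such that its successors are exactly the vertices matching the pattern. Every such graph has a coding: use unit vectors, with stars at the successors and zeros elsewhere.

Let $C$ be a circuit with binary gates and inputs $p_1,\dots,p_a$. We regard each gate as an atom. The circuit has the following distinct outputs:

- $\mathit{ok}$ says that the input is a vertex;
- $q_j$ says that it has colour $j$;
- $f_i$ says that position $i$ of its pattern is not a star, and $g_i$ gives the bit there.

For a gate $g$, let $\tau_g$ be the disjunction of the four rows of its truth table, each written as a conjunction of three literals. List the gates in topological order and put

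$$\psi=\bigwedge_i(\neg p_i\vee p_i)\wedge\bigwedge_g\tau_g\wedge \mathit{ok}\wedge\bigwedge_i\bigl(\neg f_i\vee(f_i\wedge g_i\wedge Xp_i)\vee(f_i\wedge\neg g_i\wedge X\neg p_i)\bigr).$$

With $\iota$ the conjunction of literals describing the start vertex, put

$$\phi_C=\iota\wedge G\psi\wedge\bigwedge_{j=1}^kGX\bigl((\neg q_j)\,U\,q_j\bigr).$$

This formula has $k$ eventualities and length $O(a+k+|C|)$.

**LEMMA 2.** *For any order of the static rules, the state graph of $\phi_C$ is the reachable part of the given graph, with a root joined to the start vertex. Each edge has the colours of its target. Every eventuality is pending at every state, and distinct poised labels are incomparable.*

PROOF: Consider the expansion of $\{\phi_C\}$, or an expansion following a TRANSITION. Each poised leaf contains a literal for every atom. These literals describe the computation of $C$ on a vertex $v$ that matches the inherited literals.

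The two alternatives of each branching rule are incompatible. So each matching vertex $v$ selects exactly one poised leaf. Its label consists of the literals of the computation, the $X$-literals of the pattern of $v$, and the formulas $XG\psi$, $XGXE_j$ and $XE_j$ for all $j$. This label depends only on $v$. Labels of different vertices disagree on some $p_i$.

Literals are never consumed, so an edge into $v$ fulfils $E_j$ exactly when $v$ has colour $j$. $\square$

In all our examples, vertices are named by their codes. We apply closing and non-branching rules first, and otherwise work from left to right in $\phi_C$. Edges are then numbered in lexicographic order of their targets.

With this order, a pattern with $f$ stars gives an expansion with $O(|\phi_C|2^f)$ nodes and height $O(|\phi_C|)$. Wherever we bound the length of a formula, $2^f$ will be at most twice the larger of $1$ and the out-degree. For those formulas, counting all nodes instead of states changes $S$ and $d$ by a factor $O(|\phi_C|)$.

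### 5.2 Spiders

Fix $k\ge2$ and $h,b\ge1$, and put

$$m=kh,\qquad w=2^b.$$

A *spider* has a start vertex $o$ and $k$ legs

$$o=u_{j,0}\to u_{j,1}\to\dots\to u_{j,h}\qquad(1\le j\le k).$$

The tip $u_{j,h}$ has colour $j$, and there are no other colours. Each of the $m$ pairs $(j,i)$ with $1\le i\le h$ is a *stage*. A stage has $w$ further vertices $y_{j,i,c}$, for $c\in\{0,1\}^b$, called its *options*. Each has an edge from $u_{j,i}$. A *live* option has one outgoing edge, to $u_{j,i-1}$. A *dead* option has none. A spider is determined by its set of live options.

Code $u_{j,i}$, for $i\ge1$, as $(j,i-1,0,0^b)$, and $y_{j,i,c}$ as $(j,i,1,c)$. One extra bit distinguishes $o$. The pattern of $u_{j,i}$ is $(j,i,*,*^b)$, and that of $o$ is $(*,0,0,0^b)$. The pattern of a live option is the code of its successor, and that of a dead option is an unused code. The circuit has size $O(k+\log h+b)$, plus the size of a circuit deciding which options are live.

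**LEMMA 3.** *A spider formula has $mw\le S\le3mw$ and $d\le h+3$. It is satisfiable if and only if every stage has a live option.*

PROOF: Each vertex has exactly one simple path from the root. So $S$ is the number of edges, which lies between $mw$ and $1+m+2mw$. A near-simple walk from the root uses at most the root edge, one leg, and two edges through an option.

A closed walk with all colours visits every tip. Since $k\ge2$, it must return along every leg. This is possible exactly when every stage has a live option. $\square$

Let $\mathcal F(k,h,b)$ be the set of *unsatisfiable* spider formulas of length at most $(mb)^{c_0}$. Here $c_0$ is an absolute constant, large enough for the circuits of the next section.

## 6 Proof of the Lower Bounds

A process must see a live option in every stage before it can tick. This alone does not make spiders hard. If live options are very rare, a process can fork over all options of a stage, and few copies survive. If they are common, it can find one by itself. We will choose a density in between. Many copies then find a live option, but none has time to discover that others have done so too.

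A *record* is an initial part of a process, including its choices at forks, its requests and the answers. A record *sees* an option if it contains the answer for the edge into that option. Answers on different spiders differ only in the out-degrees of options. So a record that occurs on one spider occurs on every spider that agrees about the options it sees.

A *selection* is a set consisting of one option from each stage. There are $w^m$ selections.

**LEMMA 4.** *Fix an independent search. To each selection $\sigma$ we can assign a stage $s(\sigma)$, a set $D(\sigma)$ of options disjoint from $\sigma$, and a record $\rho(\sigma)$ ending in an unanswered request, such that:*

1. *different selections have different records;*
2. *$\rho(\sigma)$ sees as live exactly the members of $\sigma$ outside $s(\sigma)$, and sees as dead exactly the members of $D(\sigma)$;*
3. *if the search is branch-local, then $D(\sigma)$ is empty.*

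PROOF: Some process ticks on the spider with live set $\sigma$. It sees every member of $\sigma$. Otherwise it would also tick when the unseen member is made dead, contrary to Lemma 3.

Stop this process when it requests the last member of $\sigma$ that it has not yet seen. Let $s(\sigma)$ be the stage of that member, and $D(\sigma)$ the options seen dead so far. The record shows $m-1$ members of $\sigma$ and requests the remaining one, so it determines $\sigma$. A walk cannot continue from a dead option, which gives (3). $\square$

**THEOREM 5.** *If an independent search uses at most $P$ processes and time at most $T$ on every formula in $\mathcal F(k,h,b)$, then*

$$T\cdot P^{1/m}\ge w/16.$$

*Each of these formulas has $d\le h+3$ and $w/16\ge S/(48m)$.*

PROOF: We may assume $T\le w$. The record $\rho(\sigma)$ occurs on the unsatisfiable spider whose live options are the members of $\sigma$ outside $s(\sigma)$. Hence $T\ge1$ and $|D(\sigma)|\le T$.

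Put $\ell=\lceil\log 2T\rceil$ and $p=2^{-\ell}$, so that $1/(4T)<p\le1/(2T)$. Choose one stage uniformly at random and make all its options dead. For each other stage, independently choose a uniform $\ell\times b$ matrix $M$ and a uniform vector $z$ over $\mathbb F_2$. Make option $c$ of that stage live when $Mc=z$. Every outcome has a formula in $\mathcal F(k,h,b)$.

Within such a stage the options are live pairwise independently, each with probability $p$. So the probability that its member of $\sigma$ is live and all its members of $D(\sigma)$ are dead is at least

$$p(1-Tp)\ge p/2\ge1/(8T).$$

The dead stage is $s(\sigma)$ with probability $1/m$. Therefore $\rho(\sigma)$ occurs with probability at least $m^{-1}(8T)^{-(m-1)}$.

Distinct records end in distinct reads. Summing over all selections, some outcome has work at least $m^{-1}w^m(8T)^{-(m-1)}$. As the work is at most $PT$,

$$P\ge\frac8m\Bigl(\frac w{8T}\Bigr)^m\ge\Bigl(\frac w{16T}\Bigr)^m.\qquad\square$$

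Taking $k=2$ and $h=b=n$ gives the example in the introduction.

The theorem also holds for searches with shared random bits that always respect the bounds $P$ and $T$, never tick wrongly, and tick each satisfiable formula with probability at least $1/2$. Fix the bits so that at least half of the selections are ticked. The same proof then gives $4/m$ in place of $8/m$, which suffices.

**THEOREM 6.** *For every branch-local search and all $k\ge2$, $h\ge1$, there is an unsatisfiable formula with $k$ eventualities, length $O(k+\log h)$ and $S\le6kh$, on which the work is at least $2^{kh}/(kh)$.*

PROOF: Take $b=1$. Some stage $s$ equals $s(\sigma)$ for at least $2^m/m$ selections. Make the options of $s$ dead and all others live. By Lemma 4, the records of all those selections occur. Deciding liveness only requires comparing a stage with the constant $s$. $\square$

With $k=2$ and $h=2^n$, the formula has length $O(n)$. Schwendimann's tableau has $O(2^n)$ states, while the branch-local one has $2^{\Omega(2^n)}$.

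We now allow some communication. An *$R$-round search* runs $R$ trees of processes in succession. After each round, the whole record of the leftmost ticking process is announced, or else the fact that none ticked. Leftmost refers to the lexicographic order of the choices at forks. Later rounds may depend on the announcements. A tick now need not mean anything by itself: we only require that the announcements determine the correct verdict. The search is deterministic.

**THEOREM 7.** *Let $1\le R<m$ and $T,W\ge1$. Suppose that on every formula in $\mathcal F(k,h,b)$ an $R$-round search has total work at most $W$, and each process makes at most $T$ reads. Then*

$$w/T\le(16m)^{4R+4}\,W^{5R^2/m}.$$

PROOF: Put $t=\lfloor(m-1)/R\rfloor$, so that $Rt<m\le2Rt$. Put $K=4m(8mW)^{1/t}$. Choose powers of two $\lambda$ and $u$ with

$$K\le1/\lambda<2K,\qquad 64m(4/\lambda)^R\le u<128m(4/\lambda)^R.$$

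Since $4/\lambda\le(16m)^2W^{1/t}$, we have $4mu^2W^{1/m}\le(16m)^{4R+4}W^{5R^2/m}$. So suppose for contradiction that $w/T>4mu^2W^{1/m}$.

A *sample of density $2^{-e}$* is a random set of options, with $2m$-wise independent memberships of probability $2^{-e}$. To obtain one, identify the options with distinct elements of the field of size $2^{b+\lceil\log m\rceil+2}$. Keep those at which the first $e$ bits of a uniformly random polynomial of degree less than $2m$ vanish. Each live set to which we apply the bounds $T$ and $W$ will be described by $O(m)$ samples, one stage and $O(m^2)$ listed options. Its formula is therefore short enough for $\mathcal F(k,h,b)$.

*The initial choice.* Let $Y_0$ be a sample of density $u/w$. We want the following property.

$(\dagger)$ If $A\subseteq Y_0$ and $|A|<m$, then no record on the spider with live set $A$ sees $m$ dead members of $Y_0$.

Any spider with fewer than $m$ live options is unsatisfiable. It thus has at most $W$ records ending in an answer, each seeing at most $T$ options. So $(\dagger)$ fails with probability at most

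$$\sum_{i<m}(mu)^i\,W\,(Tu/w)^m\le W(mu^2T/w)^m\le4^{-m}.$$

By Chebyshev's inequality, the probability that some stage has fewer than $u/2$ members of $Y_0$ is at most $4m/u\le1/16$. Fix $Y_0$ so that neither failure occurs. Put $u_r=(\lambda/4)^ru/2$, and note that $u_r\ge32m$ for $r\le R$.

*The invariant.* We maintain disjoint subsets $L$ and $Y$ of $Y_0$. Call a spider *admissible* if its live set contains $L$ and is contained in $L\cup Y$. After $r$ rounds we require that:

- all admissible spiders have produced the same announcements;
- $|L|\le r(t-1)$;
- every stage has at least $u_r$ members of $Y$.

Initially $L$ is empty and $Y=Y_0$. Suppose the invariant holds after $r-1$ rounds.

*Counting wide records.* Call a record of round $r$ *wide* if it occurs on an admissible spider and ends at the moment it has seen $t$ different live members of $Y$. Let $A$ be the set of those members. The record also occurs on the admissible spider with live set $L\cup A$, and $|L\cup A|<m$. By $(\dagger)$ it sees fewer than $m$ dead members of $Y$.

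Choose uniformly a stage that does not meet $L$, and independently a sample of density $\delta\in(1/(4m),1/(2m)]$. Let the live options be $L$ together with the sampled members of $Y$ outside the chosen stage. This spider is admissible and unsatisfiable. A given wide record occurs on it with probability at least

$$m^{-1}\delta^t(1-m\delta)\ge(4m)^{-t}/(2m).$$

Hence there are at most $2mW(4m)^t=K^t/4$ wide records.

*Removing them.* Intersect $Y$ with a sample of density $\lambda$. A wide record remains possible only if its set $A$ survives, so the probability that any remains is at most $(K\lambda)^t/4\le1/4$. Each stage keeps at least $4u_r$ members in expectation. By Chebyshev's inequality, the probability that some stage keeps fewer than $2u_r$ is at most $m/u_r\le1/32$. Fix a sample for which neither happens.

*Fixing the announcement.* If no admissible spider now has a ticking process in round $r$, the invariant holds. Otherwise take a ticking process that is leftmost over all admissible spiders. It sees fewer than $t$ live members of $Y$, and so, by $(\dagger)$ as before, fewer than $m$ dead ones. Move the live ones to $L$ and delete the dead ones from $Y$.

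On every spider that is still admissible, this process occurs and is the leftmost to tick. At most $2m\le u_r$ options have left $Y$, so the invariant holds.

After $R$ rounds, the live sets $L$ and $L\cup Y$ give the same verdict. The first spider is unsatisfiable and the second is satisfiable, a contradiction. $\square$

## 7 Proof of the Upper Bound

For depth at most $d$, Theorem 5 gives the exponent $m=k(d-3)$. We now show that $kd$ can be achieved on all formulas.

**LEMMA 8.** *If a formula is satisfiable, then there are at most $kd$ near-simple walks from the root whose edges together contain a fair lasso.*

PROOF: Take the strongly connected component containing the cycle of a fair lasso. Let $\pi$ be a shortest path from the root to this component, ending at $z$.

Fix a colour, and an edge $e$ of that colour inside the component. Take a simple path $z=x_0,\dots,x_r$ inside the component to the source of $e$. Together with $\pi$ and $e$ it forms a near-simple walk, so $r+1\le d$.

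Let $Q$ consist of $e$ followed by a simple path from its target to $z$. Cut $Q$ at its visits to $x_0,\dots,x_r$. If a piece starts at $x_i$, prefixing it with $\pi$ and $x_0,\dots,x_i$ gives a near-simple walk from the root.

Keep this walk for the first piece. It contains $\pi$, all of $x_0,\dots,x_r$, and $e$. For each $i=1,\dots,r$, also keep the walk for one piece that starts at an index at least $i$ and ends at an index below $i$. Such a piece exists because $Q$ leads from $x_r$ to $x_0$.

In the union of these at most $d$ walks, every $x_i$ with $i\ge1$ can reach a lower index. Thus $e$ lies on a closed walk through $z$. Do this for each colour and concatenate the closed walks. $\square$

**THEOREM 9.** *For all $S,d,P\ge1$ there is an independent search with the following property. On every formula with $k$ eventualities whose Schwendimann tableau has at most $S$ states and depth at most $d$, it uses at most $P$ processes and time*

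$$O\bigl(kd^2\log(2S)\,(1+S/P^{1/(kd)})\bigr).$$

PROOF: Take the tree of near-simple walks from the root, and make it binary by inserting a balanced tree between each node and its children. The result has at most $2S$ nodes and height at most $d\log(2S)$. Moving to a child costs at most one read.

Put $\theta=\lceil2S/P^{1/(kd)}\rceil$. Call a node *heavy* if its subtree has more than $\theta$ nodes. A process can test this by exploring at most $\theta+1$ nodes. If the node is not heavy, the test reads its whole subtree. So if the root is not heavy, one process decides the formula.

Otherwise define a *sweep* as follows. Start at the root. Test the children of the current node, and fork into one copy for each heavy child. Stop when there is no heavy child.

A sweep takes time $O(\theta d\log(2S))$. Its stopping nodes have disjoint heavy subtrees, so it has at most $2S/\theta\le P^{1/(kd)}$ outcomes. Every node is read, along with its ancestors, in some outcome: take an outcome passing through the last heavy node on the path to it.

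Each process performs $kd$ sweeps in succession, and ticks if the edges it has read contain a fair lasso. The resource bounds follow, and Lemma 8 gives correctness when the depth is at most $d$. For correctness on deeper formulas, let any process that meets a near-simple walk of length $d+1$ read the entire graph. $\square$

## 8 Comparisons with the Schwendimann Tableau

We turn to Reynolds' own rules, with PRUNE$_0$ included.

**THEOREM 10.** *If $k=1$, every state of Reynolds' tableau is a state of Schwendimann's fully expanded tableau. If $k\ge2$, Reynolds' tableau has at most $2^{kS}$ states and depth at most $2k^{d+1}$.*

PROOF: Suppose a branch returns to a label and continues. The PRUNE rules do not apply, so the set of its pending eventualities fulfilled since the first visit has grown since the previous visit. LOOP does not apply, so this set has fewer than $k$ members. Hence a branch leaves each vertex at most $k$ times. For $k=1$ it is therefore near-simple.

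A walk from the root is determined by listing, for each vertex, the edges by which it successively leaves. The number of states is thus at most $\prod_v(1+\deg v)^k\le2^{kS}$, where $\deg$ is out-degree.

The edges of one branch form a graph of out-degree at most $k$, in which every vertex is within distance $d$ of the root. For $k\ge2$ this graph has at most $2k^d$ vertices, and each is left at most $k$ times. $\square$

**THEOREM 11.** *The following hold for every order of the static rules.*

1. *For each $n\ge1$ there is an unsatisfiable formula of length $O(n)$ with $k=2$, $S=6\cdot2^n-5$ and $d=4n+3$, whose Reynolds tableau has depth at least $S$ and at least $2^{2^{n-1}}$ states.*
2. *For all $h\ge k\ge2$ there is an unsatisfiable formula with $k$ eventualities and $S\le7h$, whose Reynolds tableau has at least $2^{h\lfloor k/2\rfloor}$ states.*

PROOF: (1) Take the binary strings of length at most $n$, with the empty string as start vertex. For each string $x$ of length less than $n$, add the triangle

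$$x\to x0\to x1\to x.$$

Subdivide every edge once. Give every vertex colour $1$ and no vertex colour $2$, so that the formula is unsatisfiable.

Code $x$ as $(1x,0,0)$, padded with leading zeros, and its at most two successors as $(1x,1,0)$ and $(1x,1,1)$. The pattern of $x$ is $(1x,1,*)$. The pattern of a subdividing vertex is the code of its successor. Circuits of size $O(n)$ suffice.

The proper extensions of $x$ can be entered only through $x$, so each vertex has one simple path from the root. Thus $S$ is the number of edges, $1+6(2^n-1)$. The longest near-simple walk from the root goes to $1^n$ and then to its parent, so $d=4n+3$.

Define a *tour* at $x$ to be either the empty walk or, when $|x|<n$, the following walk: go to $x0$, make a tour there, go to $x1$, make a tour there, and return to $x$.

No vertex occurs three times in a tour, so PRUNE does not apply. Every edge fulfils the pending $E_1$, so PRUNE$_0$ does not apply. No edge fulfils $E_2$, so LOOP does not apply. Every tour at the start vertex therefore gives a state of Reynolds' tableau.

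The longest tour, with the root edge, uses all $S$ edges. The number $t_n$ of tours satisfies $t_0=1$ and $t_{i+1}=1+t_i^2$, so $t_n\ge2^{2^{n-1}}$.

(2) Take a single uncoloured spider leg of height $h$, with two options per stage, both live. For each $j<k$ add a vertex $z_j$ of colour $j$. Join it in both directions to the tip if $j$ is odd, and to $o$ if $j$ is even. Colour $k$ is absent, and $S=5h+2k-1$.

Walk to the tip, visit $z_1$, walk back to $o$, visit $z_2$, and so on, for $\lfloor k/2\rfloor$ round trips. Each return to $o$ can be made in $2^h$ ways. Between any two visits to a vertex, the walk fulfils an eventuality that it has never fulfilled before. So neither PRUNE rule applies. LOOP does not apply because $E_k$ is never fulfilled. $\square$

Part (1) extends to any fixed $k\ge2$ by adding absent colours. On these formulas Reynolds' tableau, with unlimited processors, takes at least as many steps as Schwendimann's takes on one. Schwendimann's, meanwhile, has depth $O(\log S)$.

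## 9 A Rule that Reduces the Depth

By Theorem 6, no black-box rule can remove the exponential loss in size. The exponential loss in depth can be removed.

Order the walks from a given vertex first by length, and then lexicographically by edge numbers. Let $\beta$ be a walk from the root. A subwalk of $\beta$ is *direct* if it is the least walk between its endpoints that uses only edges of $\beta$. Direct walks are simple. Call $\beta$ *economical* if

$$\beta=D_0D_1e_1D_2e_2\cdots D_re_rD_{r+1}$$

for some $0\le r\le k$, where the $e_i$ are single edges, the $D_i$ are direct and possibly empty, and $D_0D_1$ is simple.

**[DETOUR]** If LOOP does not apply at a state and its walk is not economical, cross it.

The rule is branch-local. It can be checked in time polynomial in the length of the branch: find the direct subwalks by breadth-first search, and then a decomposition by dynamic programming. It relies on our convention that equal labels are expanded in the same way.

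**LEMMA 12.** *A near-simple walk starting anywhere other than the root has at most $\binom d2$ edges.*

PROOF: Take a simple path $x_0,\dots,x_r$ from the root to the start of the walk. Cut the walk at its visits to this path. The pieces start at distinct vertices $x_i$ with $i\ge1$. The path $x_0,\dots,x_i$ followed by the piece starting at $x_i$ is near-simple, so that piece has at most $d-i$ edges. The total is at most $\sum_{i=1}^{d-1}(d-i)$. $\square$

**THEOREM 13.** *Reynolds' tableau with DETOUR added is sound and complete, provided that equal labels are expanded in the same way. It has depth at most $k\binom d2+d+1$, and at most $2^S(S+1)^{k+3}$ states.*

PROOF: Soundness is unaffected. For completeness, take the least walk that is a fair lasso.

Its stem is simple and meets its cycle only at the end of the stem. Otherwise we could shorten the stem, rotating the cycle if necessary. So all occurrences of any repeated label lie on the cycle.

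Suppose PRUNE applied to states $u<v<w$ of the lasso. By $(*)$, every colour between $v$ and $w$ also occurs between $u$ and $v$. Deleting the part between $v$ and $w$ would leave a shorter fair lasso.

Suppose PRUNE$_0$ applied to $u<v$, with label $\Gamma$. By $(*)$, the part between them carries only the colours of eventualities not pending at $\Gamma$, and misses some colour. The rest of the cycle is then a nonempty closed walk through $\Gamma$, and by $(*)$ it carries those colours too. Deletion would again leave a shorter fair lasso.

For DETOUR, mark at most $k$ edges of the cycle that together carry all colours. Let $D_0$ be the stem, and let $D_1,\dots,D_{r+1}$ be the unmarked stretches of the cycle. Each $D_i$ is the least walk between its endpoints in the whole graph, since a smaller replacement would give a smaller fair lasso. The same is then true of its prefixes. Also $D_0D_1$ is simple. Hence every prefix of the lasso is economical.

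The lasso is therefore never crossed, and LOOP ticks it at its end or earlier.

For the depth, consider an economical walk. If $r=0$ it is simple and has at most $d$ edges. Otherwise $D_0D_1e_1$ has at most $d$ edges, and the remainder consists of at most $k$ walks to which Lemma 12 applies. Every state extends an economical walk, possibly the empty one, by one edge.

For the size, an economical walk is determined by its set of edges, the sequence $e_1,\dots,e_r$, the end of $D_0$ and its own end. There are at most $2^S(S+1)^{k+2}$ choices, and each walk has at most $S$ extensions. $\square$

On the formulas of Theorem 11(1), DETOUR reduces the depth from $2^{\Omega(n)}$ to $O(n^2)$. As out-degrees there are at most two, it reduces the number of states from doubly exponential to $2^{O(n^2)}$.

**THEOREM 14.** *Let $k\ge2$ and $d\ge3$. Every independent search takes time at least $k\binom d2-k+1$ on some unsatisfiable formula with $k$ eventualities and Schwendimann depth at most $d$.*

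PROOF: Take the $k$ legs of a spider with $h=d-2$, with their coloured tips. In place of the options, join $u_{j,i}$ to $u_{j,i-1}$ by a path of $d-1-i$ edges through new vertices. Near-simple walks from the root have at most $d$ edges. Counting the root edge, the graph has

$$1+k\Bigl(d-2+\tbinom{d-1}2\Bigr)=k\tbinom d2-k+1$$

edges. There is a fair lasso, and every fair lasso uses every edge.

Give each vertex an uncoloured twin without successors, placed next to it in a unit-vector coding. Redirecting any one edge to the twin of its target makes the formula unsatisfiable, and leaves all other answers unchanged. So a ticking process reads every edge.

Now redirect the last edge that this process reads for the first time. On the resulting unsatisfiable formula, the process makes the same requests up to and including that one. $\square$

## 10 Conclusion

With one eventuality, Reynolds' rules obtain independent branches without adding any states to Schwendimann's full tableau. With two, every black-box rule on a single branch can be exponentially worse. Arbitrary independent searches can guarantee a speed-up of only about the $kd$-th root of their number of processes. The annotations that Schwendimann passes up the tree thus save an exponential amount of work in the worst case.

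The PRUNE rules can still be improved. DETOUR brings the worst-case depth to within $k+d$ of the black-box optimum. When $k\le S/\log S$, it also brings the logarithm of the worst-case size to within a constant factor of that optimum.

Our formulas are constructed worst cases, and do not conflict with the good performance reported on benchmarks. The general lower bounds do not cover procedures that reason about the contents of labels. We leave open the gap between $k(d-3)$ and $kd$, the correct dependence on $R$ in Theorem 7, and whether DETOUR is useful in practice.
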